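# Polylogarithmically Many Passive Elements Give Near-Optimal $\mathcal H_2$ Performance in Nondegenerate Vibration Systems with Several Series-Damped Struts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper investigates how many dampers, springs and inerters are needed to come within $\varepsilon$ of the best $\mathcal H_2$ performance attainable by passive struts of unlimited order. The struts are of $m$ types, and struts of one type are identical, so the design problem is in general nonconvex. Each strut has a prescribed static spring, and its designed circuit is in series with a fixed damper of arbitrary finite rate. The structure is assumed stable and passive. The closed-loop sensitivities to the $m$ admittances are assumed linearly independent on the imaginary axis after removal of a common scalar factor. Under these assumptions, series-parallel circuits with $O(\log^{2m}(1/\varepsilon))$ elements suffice. For $m=1$, an example shows that the exponent $2$ cannot be lowered. The proof also shows that every global optimum is analytic outside a countable set of band edges, which is finite when $m=1$. The results are applied to general mass-spring structures and to a train suspension with two identical struts.

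*Keywords:* Passivity, positive-real function, circuit synthesis, inerter-based control, decentralized control.

## 1 Introduction

Passive circuit synthesis constructs a circuit with a given rational positive-real impedance. Bott and Duffin [1] showed that resistors, inductors and capacitors always suffice, and the inerter [2] carries this over to mechanical circuits. The size of their circuit can grow exponentially with the order. Already in order two, more energy storage elements than the order may be unavoidable [3].

A suspension strut has room for few parts. Inerter-based design therefore usually fixes a low order, optimizes over positive-real admittances of that order, and realizes the result [4–6]. Wang, Chen and Liu [7] formulate this procedure for several struts with static stiffness. They determine which third-order admittances with a pole at the origin have series-parallel realizations with at most six elements, and they apply this to a train with two identical struts. The question behind the procedure remains open: how fast does the performance lost by limiting the number of elements decrease as more elements are allowed?

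The closest earlier work concerns convex problems. Scruggs [8] reformulates $\mathcal H_2$ optimization over unstructured output-strictly passive controllers as an infinite-dimensional convex problem with convergent truncations. Related problems with a pointwise constraint are studied in [9, 10], and their solutions need not be rational. Nonattainment at finite order in a passive broadband problem is proved in [11]. With several struts, the controller is diagonal and may have repeated entries, and the convexifying change of variable does not preserve this structure. No bound on the number of elements needed for a given accuracy appears to have been published for this case.

The results of this paper hold for series-damped struts under Assumptions 1 and 2 below, which require stability, passivity and nondegenerate sensitivities.

1. Every global optimum is analytic outside a countable set of frequencies. For identical struts, the optimal designed impedance is dissipative on finitely many bands and lossless elsewhere (Theorem 1).
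2. With $m$ types of strut, the loss caused by allowing only $N$ elements per strut is at most $C\exp(-\kappa N^{1/(2m)})$. A series connection of one-damper ladders achieves this bound (Theorem 2).
3. For $m=1$, the power $N^{1/2}$ cannot be improved in general (Theorem 3).

The main new step is Lemma 6, which controls how often the struts can switch between dissipative and lossless behavior. The other tools are classical in origin. The optimality equation and its use for analytic continuation resemble Lempert's stationary discs [12]. Finiteness of the number of bands is an analogue of Lewy's theorem on contact sets [13]. The last step of Appendix A follows the Hopf-differential argument for removable singularities [14]. Realizing a real part as a sum of ladder terms is Miyata's idea [15], and geometric refinement near a singularity goes back to Newman [16].

The constants depend on the system, including the series dampers. The theorems establish the existence of small circuits. They do not provide an algorithm for finding a global optimum.

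## 2 Notations

Let $j=\sqrt{-1}$, and let $\mathbb D$ and $\mathbb T$ be the open unit disc and the unit circle. The symbol $\int_{\mathbb T}$ denotes the mean over $\mathbb T$, and $\|\cdot\|_p$ is the corresponding norm. For vectors, $a\cdot b=\sum a_ib_i$ without conjugation, and $a_A$ is the subvector with indices in $A$.

Write $z=x+jy$. Let $D_r=\{|z|<r\}$, with upper half $D_r^+$. For an interval $I$, let $aI$ be its concentric dilate, $D(I)$ the disc with diameter $I$, and $D^+(I)$ the upper half of that disc. A function $f$ *has $L^p$ boundary values* on $I$ if $f(\cdot+jy)$ converges in $L^p_{\rm loc}(I)$ as $y\downarrow0$. For a real function $\phi$ on a bounded interval, put
$$\mathcal C\phi(z)=\frac1\pi\int\frac{\phi(t)}{t-z}\,dt .$$
Its imaginary part is the Poisson integral of $\phi$.

The Sobolev space of functions with square-integrable derivative is $W^{1,2}$. The Hardy spaces are $H^p$, and $N^+$ is the Smirnov class [17]. The class $N^+$ is an algebra containing $H^p$ and all holomorphic functions with values in a half-plane. For $f\in N^+$, $\log|f|$ is at most the harmonic extension of its boundary values.

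The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They never depend on the parameters $N,\varepsilon,K,L$ or on the interval $I$. The notation $a\asymp b$ means $\kappa b\le a\le Cb$.

## 3 Problem Formulation

Consider finitely many struts of $m$ types. Every strut of type $i$ has the admittance
$$Q_i(s)=\frac{k_i}{s}+Y_i(s),\qquad Y_i(s)=\Big(\frac1{c_i}+Z_i(s)\Big)^{-1}. \tag{1}$$
The static stiffness $k_i$ and the damper rate $c_i\in(0,\infty)$ are fixed. The design variable $Z_i$ is any positive-real function, rational or not, and $Z_i\equiv\infty$ is allowed.

With the springs $k_i$ included in the structure, the system is
$$\mathbf z=G_{11}\mathbf w-G_{12}\mathbf f,\qquad \mathbf v=G_{21}\mathbf w-G_{22}\mathbf f,\qquad \mathbf f=Y\mathbf v .$$
Here $\mathbf w$ is the noise, $\mathbf z$ is the controlled output, and $\mathbf v$ contains the relative velocities of the struts. The matrix $Y$ is diagonal, with entry $Y_i$ for each strut of type $i$. The closed-loop transfer matrix and the cost are
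$$H=G_{11}-G_{12}Y(\mathbf I+G_{22}Y)^{-1}G_{21},\qquad J=\|H\|_{\mathcal H_2}^2 .$$

Put $S_i=(1-c_iZ_i)/(1+c_iZ_i)$, so that $Y_i=c_i(1+S_i)/2$ and $|S_i|\le1$. Then $H$ is a rational function $H(s,S)$ of $1+m$ variables.

**Assumption 1.** The $G_{kl}$ are real-rational, proper and stable, and $G_{22}$ is positive-real. Moreover, $G_{11}$ and at least one of $G_{12},G_{21}$ are strictly proper.

**Assumption 2.** There is a scalar real-rational function $\varphi$ such that the $m$ matrices $\varphi^{-1}\partial H/\partial S_i$ are finite and linearly independent over $\mathbb C$ for all $s\in j\mathbb R\cup\{\infty\}$ and $S\in\overline{\mathbb D}^m$.

The factor $\varphi$ may vanish on the imaginary axis. This matters in applications, since static springs typically force a zero at $s=0$. Section 5 verifies the assumptions for standard models.

Let $J_*$ be the infimum of $J$ over all $Z_1,\dots,Z_m$. Let $J_N$ be the infimum when each $Z_i$ is the impedance of a damper-spring-inerter circuit, of any topology, with at most $N$ elements. The task is to bound $J_N-J_*$.

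The matrix $\mathbf I+G_{22}Y$ is invertible for $S\in\overline{\mathbb D}^m$ and $\Re s\ge0$, including $s=\infty$. Indeed, suppose $\mathbf v=-G_{22}\mathbf f$ and $\mathbf f=Y\mathbf v$. Since $\Re Y_i\ge|Y_i|^2/c_i$, one has $\kappa|\mathbf f|^2\le\Re(\mathbf f^*\mathbf v)\le0$, so $\mathbf f=\mathbf v=0$.

Put $\zeta=(1-s)/(1+s)$, and let $\gamma(\zeta,S)$ be the vector of entries of $(1+s)H/\sqrt2$. Then $\gamma$ is holomorphic near $\overline{\mathbb D}^{1+m}$, and
$$J(S)=\int_{\mathbb T}|\gamma(\zeta,S(\zeta))|^2 . \tag{2}$$
The design $S$ ranges over the set $\mathcal S$ of holomorphic maps $\mathbb D\to\overline{\mathbb D}^m$ with $S(\bar\zeta)=\overline{S(\zeta)}$. After absorbing $(1+s)/\sqrt2$ into $\varphi$, Assumption 2 gives
$$\gamma(\zeta,S)=\gamma_0(\zeta)+\varphi(\zeta)\Gamma(\zeta,S),\qquad \gamma_0=\gamma(\cdot,0). \tag{3}$$
Here $\varphi$ is holomorphic near $\mathbb T$, $\Gamma$ is holomorphic near $\mathbb T\times\overline{\mathbb D}^m$, and the vectors $\Gamma_i=\partial\Gamma/\partial S_i$ are linearly independent there. Theorems 1 and 2 use only these properties and the realness of the coefficients of $\gamma$.

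## 4 Main Results

### 4.1 Basic Lemmas

**Lemma 1.** Let $f$ be holomorphic in $D_1^+$, and let $k$ be a positive integer.

(a) If $|f|\le y^{-k}$ and $f$ has $L^1$ boundary values on $(-1,1)$, then $|\int\chi f\,dx|\le C(\chi,k)$ for every $\chi\in C_c^\infty(-1,1)$.

(b) If in addition the boundary values are real, then $f$ extends to $D_1$, and $|f|\le C(k,r)$ on $D_r$ for $r<1$. If real $L^1$ boundary values are assumed only on $(-1,0)$ and $(0,1)$, then $f$ extends with at most a pole at $0$.

(c) If $\Im f$ has $L^1$ boundary values on an interval and these lie in $W^{1,2}_{\rm loc}$, then $f$ is continuous up to the interval and lies in $W^{1,2}_{\rm loc}$ there. Moreover, $f'$ has $L^2$ boundary values and has vertical limits almost everywhere.

*Proof.* For (a), integrate by parts $k+1$ times. A $(k+1)$st primitive of $f$ is bounded near the support of $\chi$.

For (b), reflect $f$. For $r<\rho<1$, apply the maximum principle to $(\rho^2-z^2)^kf$ on $D_\rho$, noting that $|\rho^2-z^2|=2\rho|y|$ on its boundary. In the punctured case, rescaling this bound gives $|f|\le C|z|^{-k}$ near $0$.

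For (c), subtract $\mathcal C(\chi\Im f)$, whose derivative is in $H^2$ of the upper half-plane. Then reflect the difference across an interval where $\chi=1$. ∎

**Lemma 2** (classical; see [15]). Let $P$ be a real polynomial of degree $d$ that is positive on $[0,\infty)$. There is a ladder with one damper and $d$ springs and inerters whose impedance $Z$ is bounded in $\Re s\ge0$ and satisfies $\Re Z(j\omega)=1/P(\omega^2)$.

*Proof.* For $d=0$, take a damper. Otherwise write $P(-s^2)=a(s)a(-s)$ with $a$ Hurwitz. Partial fractions give a strictly proper $Z=b/a$ with the required real part. It is positive-real, so $b$ is Hurwitz of degree $d-1$.

Removing the pole of $1/Z$ at infinity uses one element. The remainder is bounded, has real part $1/|b(j\omega)|^2$, and vanishes at infinity if $d\ge2$. Repeat the step with impedance and admittance interchanged. ∎

### 4.2 Optimal Struts of Unlimited Order

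Assumptions 1 and 2 are in force in Sections 4.2 and 4.3. The first estimate uses the fact that a holomorphic change of the frequency variable preserves both passivity and the pattern of the struts.

**Lemma 3.** The cost $J$ has a minimizer in $\mathcal S$. Every minimizer satisfies, for $\zeta\in\mathbb D$ near $\mathbb T$,
$$|S'(\zeta)|\le C|\varphi(\zeta)|^{-1}(1-|\zeta|)^{-2/3}.$$

*Proof.* Existence follows from Montel's theorem and the lower semicontinuity of the $H^2$ norm under locally uniform convergence.

Let $T(\zeta)=\gamma(\zeta,S(\zeta))$, and let $\mathcal U$ be the Poisson integral of $|T|^2$. Green's formula gives
$$\mathcal G(b):=\mathcal U(b)-|T(b)|^2=\frac2\pi\iint_{\mathbb D}|T'(\zeta)|^2\log\Big|\frac{1-\bar b\zeta}{\zeta-b}\Big|\,dA(\zeta).$$
Fix $a\in\mathbb D$ with $\delta=1-|a|\le1/2$, and put
$$p(\zeta)=\frac1{1-\bar a\zeta}+\frac1{1-a\zeta},\qquad\psi(\zeta)=\zeta e^{-\delta^2p(\zeta)} .$$
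Since $\Re p\ge1$, the map $\psi$ sends $\overline{\mathbb D}$ into $\mathbb D$, and $S\circ\psi\in\mathcal S$. Since $\psi(0)=0$, one has $\int_{\mathbb T}\mathcal U\circ\psi=\mathcal U(0)=J_*$. The function $|\gamma|^2$ is Lipschitz in $\zeta$, so
$$J_*\le J(S\circ\psi)\le\int_{\mathbb T}|T\circ\psi|^2+C\int_{\mathbb T}|\psi(\zeta)-\zeta| .$$
Consequently,
$$\int_{\mathbb T}\mathcal G\circ\psi\le C\delta^2\int_{\mathbb T}|p|\le C\delta^2\log(1/\delta).$$

On the arc $|\zeta-a/|a||\le\delta$ one has $\Re p\ge1/(4\delta)$ and $|p|\le2/\delta$. There, $|\psi|\le e^{-\delta/4}$ and $|\psi-a|\le4\delta$. The Green function with pole $\psi(\zeta)$ is therefore at least $\kappa$ on the disc of radius $\delta/2$ about $a$. By the mean value inequality, $\mathcal G\circ\psi\ge\kappa\delta^2|T'(a)|^2$ on this arc. Hence
$$|T'(a)|^2\le C\delta^{-1}\log(1/\delta).$$
Finally, (3) gives $T'=\varphi\sum_i\Gamma_iS_i'+O(1)$ near $\mathbb T$, and the $\Gamma_i$ are uniformly independent. ∎

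From now on, $S$ is a fixed minimizer. Fix $\zeta_0\in\mathbb T$, and regard all functions as functions of $z$, where $\zeta=\zeta_0e^{jz}$. On the real axis put $u_i=1-|S_i|^2$. Thus $u_i>0$ means that $Z_i$ dissipates energy at that frequency. Define the holomorphic functions
$$F_i(z,S,X)=\overline{\Gamma(\bar z,\bar X)}\cdot\Gamma_i(z,S).$$
At a point $(x,S,\bar S)$ with $x$ real, the matrix $W=\partial F/\partial X$ has entries $\Gamma_i\cdot\overline{\Gamma_l}$. It is therefore Hermitian positive definite.

Call a function *regular* if it is holomorphic in $D_r^+$, continuous on the closure, and in $W^{1,2}(-r,r)$.

**Lemma 4.** For small $r$, the minimizer $S$ is regular. For each $i$, either $u_i\equiv0$ on $(-r,r)$, or there are a regular $h_i$ and a function $\lambda_i\in W^{1,2}(-r,r)$ such that
$$F_i(x,S,\bar S)+\lambda_i\bar S_i=h_i,\qquad\lambda_i\ge0,\qquad\lambda_iu_i=0 . \tag{4}$$
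This holds also when $\varphi(\zeta_0)=0$.

*Proof.* See Appendix A. ∎

Let $A_0=\{i:u_i(0)>0\}$ and $B_0=\{i:u_i\equiv0\text{ near }0\}$. A *label* is a pair $(A,B)$ of disjoint index sets with $A\supset A_0$ and $B\supset B_0$. The set of remaining indices is denoted by $U$. The label is *valid* on an interval if $\lambda_A=0$ and $u_B=0$ there. For small $r$, the label $(A_0,B_0)$ is valid on $(-r,r)$.

**Lemma 5.** For small $r$ and every label, there are a regular $\mathbb C^m$-valued function $X^A$ depending only on $A$, a regular $\mathbb C^U$-valued function $E$, and a matrix function $M\in W^{1,2}(-r,r)$ with the following properties.

1. $X^A(0)=\overline{S(0)}$, $X_i^A=1/S_i$ for $i\notin A$, $E(0)=0$, and $M(0)$ is Hermitian positive definite.
2. Where the label is valid, $E=\lambda_U-Mu_U$ and $|\bar S-X^A|\le C|u_U|$.
3. If $A\subset A'\subset A\cup U$, then $|X^{A'}-X^A|\le C|E|$ in $D_r^+$.

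*Proof.* Consider the following equations for $X$:
$$F_i(z,S(z),X)=h_i(z)\quad(i\in A),\qquad X_i=1/S_i(z)\quad(i\notin A). \tag{5}$$
For $i\notin B_0$, continuity gives $\lambda_i(0)=0$. For $i\notin A_0$, one has $|S_i(0)|=1$. Hence $X=\overline{S(0)}$ solves (5) at $z=0$. The Jacobian is invertible because $W_{AA}$ is.

The implicit function theorem gives a solution $X^A$ depending holomorphically on $(z,S,h_A)$, so $X^A$ is regular. For $X$ near $\overline{S(0)}$, the distance $|X-X^A|$ is at most $C$ times the residual of $X$ in (5). Taking $X=\bar S$ proves the inequality in property 2.

Define
$$E_i=S_i\big(h_i-F_i(z,S,X^A)\big),\qquad i\in U.$$
The residual of $X^A$ in the equations for $A'$ has entries $0$ or $-E_i/S_i$. This proves property 3.

On the real axis, let $\xi=\bar S-X^A$ and
$$\tilde W=\int_0^1\frac{\partial F}{\partial X}(x,S,X^A+t\xi)\,dt .$$
Where the label is valid, $\xi_B=0$, $(\tilde W\xi)_A=0$, and $\xi_i=-u_i/S_i$ for $i\in U$. Also $E_i=\lambda_i+S_i(\tilde W\xi)_i$ by (4). Thus property 2 holds with
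$$M=\operatorname{diag}(S_U)\big(\tilde W_{UU}-\tilde W_{UA}\tilde W_{AA}^{-1}\tilde W_{AU}\big)\operatorname{diag}(S_U)^{-1}.$$
At $x=0$, this is unitarily similar to a Schur complement of a positive definite matrix. ∎

The next lemma decides the state of one more type of strut, at the price of a controlled subdivision.

**Lemma 6.** Let $r$ be small, and let a label with $U\ne\emptyset$ be valid on $8I\subset(-r,r)$. Then $|E|\asymp|\lambda_U|+|u_U|$ on $8I$.

Suppose also that $\sup_{2I}|E|\ge e^{-K}$ with $K\ge1$. Then $E$ has finitely many zeros in $I$. For every $L\ge1$, the interval $I$ is covered by at most $CKL$ intervals $I'$, each of one of two kinds.

1. $I'$ is *short*, meaning $|I'|\le e^{-L}$.
2. $8I'\subset8I$, and there are $i\in U$ and $\mu>0$ such that $|E|\le C\mu$ on $D^+(8I')$, and either $u_i\ge\mu$ throughout $8I'$ or $\lambda_i\ge\mu$ throughout $8I'$.

*Proof.* See Appendix B. ∎

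**Theorem 1.** Consider struts of the form (1) under Assumptions 1 and 2. Let $S$ be any minimizer, and let $\Sigma\subset\mathbb T$ be the union of the boundaries of the sets $\{|S_i|<1\}$. Then $S$ is Hölder continuous of exponent $1/2$ on $\mathbb T$ and continues analytically across $\mathbb T\setminus\Sigma$. The $m$th derived set of $\Sigma$ is empty. In particular, $\Sigma$ is countable, and it is finite if $m=1$.

*Proof.* Hölder continuity follows from Lemma 4. Let $U(\zeta)$ be the set of indices $i$ for which $\zeta$ is a boundary point of $\{u_i>0\}$. Then $U(\zeta_0)$ is the set $U$ of the label $(A_0,B_0)$, and $U(\zeta)\subset U(\zeta_0)$ near $\zeta_0$.

If $U(\zeta_0)$ is empty, then $\bar S=X^{A_0}$ on $(-r,r)$. Hence $\overline{X^{A_0}(\bar z)}$ continues $S$ across the axis.

Otherwise $u_U$ does not vanish identically near $0$. By Lemma 6, $E\ne0$ in a punctured real neighborhood of $0$. At each point there, some $i\in U$ has $u_i>0$ or $\lambda_i>0$, so $U(\zeta)\ne U(\zeta_0)$. Thus, for $k\ge1$, every accumulation point of $\{|U(\zeta)|\ge k\}$ lies in $\{|U(\zeta)|\ge k+1\}$. Since $|U(\zeta)|\le m$, the theorem follows. ∎

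### 4.3 Series-Parallel Circuit Realization

Let $L$ be large, $\eta=e^{-L/14}$ and $\varrho=1-\eta$. Fix a type $i$. For $\zeta=e^{j\theta}$, put
$$\hat Z=\frac{1-\varrho S_i}{1+\varrho S_i},\qquad\beta(\theta)=\frac1{\Re\hat Z}=\frac{|1+\varrho S_i|^2}{1-\varrho^2|S_i|^2}.$$
The function $\beta$ is even, and $\eta/2\le\beta\le2/\eta$.

Call an interval $I$ *tame* if there is a function $f$, holomorphic in $D(I)$ and real on $I$, such that
$$|f|\le\eta^{-2}\ \text{ in }D(I),\qquad|f-\beta|\le\eta^4\ \text{ on }I.$$
Subintervals of tame intervals are tame. Let $\rho_0(\theta)$ be the supremum of the radii, at most $1$, of tame intervals centered at $\theta$.

**Lemma 7.** For large $L$, one has $\int_0^{2\pi}d\theta/\rho_0(\theta)\le CL^{2m-1}$.

*Proof.* By compactness, it suffices to treat the interval $I_0=(-r/8,r/8)$ about one point $\zeta_0$. Give it the label $(A_0,B_0)$.

*Subdivision.* Call an interval $I$ terminal if it is short, or its label has $U=\emptyset$, or $|E|\le e^{-L}$ on $2I$. Subdivide every nonterminal interval by Lemma 6. For each new interval $I'$ of the second kind, move the selected index to $A$ if its $u$ is positive, and to $B$ if its $\lambda$ is positive. The new label is valid on $8I'$.

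There are at most $m$ rounds. In the first, $E$ and $I_0$ do not depend on $L$, so one can take $K=C$. In later rounds, take $K=L$. This produces at most $CL^{2m-1}$ terminal intervals. It remains to prove that $\rho_0\ge\kappa|I|$ on each of them.

*Short intervals.* The $1/2$-Hölder constant of $\beta$ is at most $C\eta^{-2}$. Constant functions $f$ therefore show that $\rho_0\ge e^{-L}$ everywhere.

*Other terminal intervals.* Let $I$ have the label $(A,B)$. Lemmas 5 and 6 give $|\bar S-X^A|\le Ce^{-L}$ on $2I$. Put $v=1-S_iX_i^A$, and fix $x_0\in I$. The first claim is that
$$\Re v\ge-Ce^{-L}\quad\text{on }D^+(I_1), \tag{6}$$
where $I_1\subset2I$ has center $x_0$ and length $\kappa|I|$.

If $i\notin A$, then $v=0$. If $i\in A_0$, then $\Re v>0$ for small $r$. Otherwise $i$ entered $A$ in some round, with a level $\mu$. Let $A^-$ be the first set of the label just before that round. Then $v=S_i(X_i^{A^-}-X_i^A)$, so property 3 of Lemma 5 gives $|v|\le C\mu$ on $D^+(2I)$. On $2I$, one has $\Re v\ge\mu-Ce^{-L}$. The minimum principle gives (6) wherever the arc of $D^+(2I)$ has sufficiently small harmonic measure. This proves the claim.

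By (6), the function
$$f_+=\frac{(1+\varrho S_i)(1+\varrho X_i^A)}{1-\varrho^2+\varrho^2v}$$
is holomorphic and bounded by $C/\eta$ in $D^+(I_1)$. On $I_1$, it is within $C\eta^{-2}e^{-L}$ of the real function $\beta$, and its $1/2$-Hölder constant is at most $C\eta^{-2}$. Splitting the Cauchy integral at distance $e^{-2L}$ from $x$ gives
$$|\mathcal C(\Im f_+|_{I_1})|\le C\eta^{-2}Le^{-L}\quad\text{on }D^+(\tfrac12I_1).$$
Subtract this integral from $f_+$ and reflect. The result shows that $\frac12I_1$ is tame. ∎

**Lemma 8.** For large $L$, there is a series connection of at most $CL^{2m-1}$ ladders, each with one damper and at most $CL$ other elements, whose impedance $Z$ is bounded and satisfies $\|\Re Z-1/\beta\|_2\le C\eta^2$.

*Proof.* See Appendix C. ∎

**Theorem 2.** Consider struts of the form (1), of $m$ types, under Assumptions 1 and 2. For every $\varepsilon\in(0,1/2)$, there are series-parallel damper-spring-inerter circuits with impedances $Z_1,\dots,Z_m$ that give $J\le J_*+\varepsilon$. Each has at most $C\log^{2m}(1/\varepsilon)$ elements, of which at most $C\log^{2m-1}(1/\varepsilon)$ are dampers. Consequently,
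$$J_N-J_*\le C\exp\big(-\kappa N^{1/(2m)}\big).$$

*Proof.* For each $i$, take $Z_i=Z/c_i$, with $Z$ from Lemma 8. The function $Z-\hat Z$ is bounded, holomorphic in $\mathbb D$, and real at $\zeta=0$. Parseval's identity gives
$$\|Z-\hat Z\|_2\le\sqrt2\,\|\Re(Z-\hat Z)\|_2\le C\eta^2 .$$
The map $Z\mapsto(1-Z)/(1+Z)$ is $2$-Lipschitz on the right half-plane and sends $\hat Z$ to $\varrho S_i$. The resulting design is therefore within $C\eta$ of $S$ in $L^2$. By (2), its cost is at most $J_*+C\eta$. Choose $L=C\log(1/\varepsilon)$. ∎

### 4.4 A Lower Bound

**Theorem 3.** There is a system with one strut of the form (1), satisfying Assumptions 1 and 2, for which $J_N-J_*\ge\exp(-C\sqrt N)$ for all $N\ge1$.

*Proof.* The example is an extremal problem of the kind studied in [10]. Let $\Theta$ be the outer function with $|\Theta|=\max(1,|1+\zeta|)$ on $\mathbb T$ and $\Theta(0)>0$. Put $S_*=(1+\zeta)/\Theta$. The projection of $|\Theta|^2S_*=(1+\zeta)\bar\Theta$ onto $H^2$ is a real polynomial $\alpha(\zeta)$ of degree one.

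Take $c_1=2$, $G_{22}=0$, $G_{12}=1$, $G_{21}=\sqrt2/(1+s)$ and $G_{11}=(1+\alpha)G_{21}$. Then $\gamma=\alpha-S$, and both assumptions hold. For $S\in\mathcal S$,
$$J(S)-J(S_*)=\|S-S_*\|_2^2+2\int_{\mathbb T}(|\Theta|^2-1)\big(1-\Re(S\bar S_*)\big)\ge\|S-S_*\|_2^2 .$$

Put $x=1+2\cos\theta$, so that $1-|S_*|^2=\max(-x,0)$. For a circuit with at most $N$ elements, $b=1-|S|^2\ge0$ is a rational function of $x$ of degree at most $N$. It is within $\delta=C(J(S)-J_*)^{1/2}$ of $\max(-x,0)$ in $L^2(-1,1)$. In particular $\delta>0$, and one may assume that $\delta$ is small.

Let $g=b/(b+x)$. Outside a subset of $[\delta^{1/4},1]$ of length at most $\delta$, the errors at $x$ and $-x$ are at most $\delta^{1/2}$. At such points, $|g(x)|\le\delta^{1/4}$ and $|g(-x)|\ge1$.

Newman's inequality [16] states that, for every complex $a$,
$$\int_0^\infty\Big|\log\Big|\frac{x+a}{x-a}\Big|\Big|\frac{dx}x\le\frac{\pi^2}2 .$$
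Applying it to every zero and pole of $g$ yields
$$\tfrac14\log\tfrac1\delta\,\big(\tfrac14\log\tfrac1\delta-1\big)\le\int_0^\infty\Big|\log\Big|\frac{g(x)}{g(-x)}\Big|\Big|\frac{dx}x\le\pi^2(N+1).\qquad∎$$

## 5 Examples of Passive Controller Design

In all examples, the struts have the form (1).

**Example 1 (independent struts).** Consider an asymptotically stable structure
$$M_g\ddot q+C_g\dot q+K_gq=B_w\mathbf w-E_g\mathbf f,\qquad\mathbf v=E_g^{\mathrm T}\dot q .$$
Here $M_g$ and $K_g$ are symmetric positive definite, $C_g$ is symmetric positive semidefinite, and $K_g$ includes the static springs. The output is $\mathbf z=C_zs^aq$, where $a=0$ or $1$. Suppose that $E_g$ and $C_z$ have full column rank and $B_w$ has full row rank.

Assumption 1 holds. With $\Delta=M_gs^2+C_gs+K_g+sE_gYE_g^{\mathrm T}$, the differential of $H$ is
$$dH=-s^{a+1}C_z\Delta^{-1}E_g\,dY\,E_g^{\mathrm T}\Delta^{-1}B_w .$$
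The matrix $\Delta/(1+s)^2$ is invertible on $j\mathbb R\cup\{\infty\}$, so Assumption 2 holds with $\varphi=s^{a+1}/(1+s)^4$. Theorems 1 and 2 apply for every grouping of the struts into types.

**Example 2 (train suspension).** Consider the side-view model of [5, 7], with the Padé approximation used in [7] and two identical secondary struts of static stiffness $k_s>0$. The parameter names below are those of [7].

In an undamped mode of the structure, the primary suspensions have no relative motion and carry no force. If all wheelsets are at rest, then so are the bogies and the body. Otherwise $\omega^2=k_w/m_w$, and $\omega$ is also a natural frequency of the free body and bogies. Hence Assumption 1 holds unless
$$\frac{k_w}{m_w}=k_s\Big(\frac1{m_b}+\frac2{m_s}\Big)\quad\text{or}\quad\frac{k_w}{m_w}=k_s\Big(\frac1{m_b}+\frac{2l_s^2}{I_s}\Big).$$

Fore-aft symmetry separates bounce and pitch:
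$$H=G_{11}-\sum_\pm e_\pm\frac{\phi_\pm Y_1}{1+g_\pm Y_1},\qquad e_+=(1,1,1)^{\mathrm T},\quad e_-=(0,1,-1)^{\mathrm T}.$$
Here $g_\pm$ are the eigenvalues of $G_{22}$, and $\phi_\pm$ are stable rational functions, not both zero. Assumption 2 holds with $\varphi$ a spectral factor of $|\phi_+|^2+|\phi_-|^2$.

Thus, apart from the two values of $k_s$ above, every optimal impedance $Z_1$ has finitely many dissipative bands. Circuits with $N$ elements approach the optimal ride comfort within $C\exp(-\kappa\sqrt N)$.

**Remark 1.** If only Assumption 1 holds, one may add the penalty $\delta\sum_i\|Y_i/(1+s)\|_{\mathcal H_2}^2$ to $J$, for any fixed $\delta>0$. This appends components to $\gamma$ that make (3) hold with $\varphi=1$. Theorems 1 and 2 then apply to the penalized cost, with constants depending on $\delta$.

## 6 Conclusion

For series-damped struts under Assumptions 1 and 2, polylogarithmically many dampers, springs and inerters bring a multi-strut system within $\varepsilon$ of its passive performance limit. For identical struts, the worst-case order of growth is exactly $\log^2(1/\varepsilon)$. The best exponent for $m\ge2$, which lies between $2$ and $2m$, is not determined here. The cases without series dampers or without Assumption 2 also remain open.

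## Appendix A. Proof of Lemma 4

**Step 1: multipliers.** Let $T=\gamma(\zeta,S)$ and $f_i=\bar T\cdot\partial\gamma/\partial S_i\in L^\infty(\mathbb T)$. Since $\mathcal S$ is convex, differentiating (2) shows that $S_i$ minimizes $\Re\int_{\mathbb T}f_iX$ over the real-symmetric $X$ in the unit ball of $H^\infty$. Symmetrization leaves this functional unchanged, so $S_i$ minimizes it over the whole ball.

Hardy space duality [17, Chapter 8] states that
$$\sup_{\|X\|_{H^\infty}\le1}\Big|\int_{\mathbb T}f_iX\Big|=\min_{h\in H^1,\ h(0)=0}\|f_i-h\|_1 .$$
For a minimizing $h_i^0$, equality forces $(h_i^0-f_i)S_i=|h_i^0-f_i|=:\lambda_i^0$ almost everywhere. Thus $h_i^0=f_i+\lambda_i^0\bar S_i$ and $\lambda_i^0u_i=0$. The $H^1$ function $S_ih_i^0=S_if_i+\lambda_i^0$ has bounded imaginary part. Hence $\lambda_i^0\in L^2$ and $h_i^0\in H^2$.

In the local coordinate, write $f^\#(z)=\overline{f(\bar z)}$ and put
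$$h_i=\frac{h_i^0-\varphi\,\gamma_0^\#\cdot\Gamma_i}{\varphi\varphi^\#},\qquad\lambda_i=\frac{\lambda_i^0}{|\varphi|^2}.$$
Then (4) holds almost everywhere. For small $r$, each $h_i$ lies in $N^+(D_r^+)$, is $O(y^{-k})$ for some $k$, and has $L^2$ boundary values where $\varphi\ne0$. Multiplying (4) by $S_i$ gives
$$S_ih_i=S_iF_i+\lambda_i . \tag{A.1}$$

**Step 2: continuity implies regularity.** Suppose that $S$ is continuous near a real point and that $h$ has $L^1$ boundary values there. Write $\Delta f=f(\cdot+\tau)-f$ for small real $\tau$. Since $|S_i|\le1$, with equality where $\lambda_i>0$, one has
$$\Re\big(\Delta(\lambda_i\bar S_i)\,\Delta S_i\big)\ge0 .$$

Freeze $F_S=\partial F/\partial S$ and $W$ at the chosen point. On a small interval,
$$\Delta F=F_S\Delta S+W\overline{\Delta S}+O(|\tau|+\vartheta|\Delta S|),$$
where $\vartheta$ is as small as desired. Therefore the holomorphic function $K_\tau=\Delta S\cdot(\Delta h-F_S\Delta S)$ satisfies
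$$\Re K_\tau\ge\kappa|\Delta S|^2-C\tau^2$$
on that interval. Cauchy's estimates give $|K_\tau|\le C\tau^2y^{-k-2}$ above it. Lemma 1(a) now yields $\int\chi|\Delta S|^2\le C\tau^2$ for a cutoff $\chi\ge0$. Thus $S\in W^{1,2}$ locally.

By (A.1) and Lemma 1(c), $S_ih_i$ and $\lambda_i$ are locally in $W^{1,2}$. By (4), so is $h_i$, and Lemma 1(c) shows that $S$ and $h$ are regular. In view of Lemma 3, this proves Lemma 4 wherever $\varphi\ne0$.

**Step 3: the multipliers at a zero of $\varphi$.** Suppose that $\varphi$ has a zero of order $\nu\ge1$ at $0$. Let $b_i=\mathcal C(\Im(S_iF_i))$, integrated over $(-r,r)$. The density is bounded. By Lemma 3, its $1/3$-Hölder constant within distance $|x|/2$ of $x$ is at most $C|x|^{-\nu}$. Splitting the integral at distance $|z|^{3\nu}$ from $x$ gives $|b_i(z)|\le C\log(1/|z|)$ for small $z$.

By (A.1) and Lemma 1(b), the function $S_ih_i-b_i$ is meromorphic at $0$. There are two cases.

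*It has a pole.* Then $|S_ih_i|\to\infty$ as $z\to0$. Hence $\lambda_i>0$ and $|S_i|=1$ at small real $x\ne0$, and $|1/S_i|\le|h_i|$ near $0$. Applying Lemma 1(b) to $S_i+1/S_i$ and $j(S_i-1/S_i)$ shows that $S_i$ is meromorphic at $0$. Being bounded in $D_r^+$, it is holomorphic at $0$, and $u_i\equiv0$ nearby. Substitute all such $S_i(z)$ into $\Gamma$. The remaining indices, if any, satisfy a system of the same form (4).

*It has no pole.* By (A.1) and (4), $|h_i|\le C\log(1/|x|)$ on the real axis near $0$. After shrinking $r$, the $N^+$ function $h_i/\log z$ has bounded boundary values. Hence $|h_i|\le C\log(1/|z|)$ in $D_r^+$, and $h_i$ has $L^1$ boundary values across $0$.

By Step 2, it remains to prove that $S$ is continuous at $0$ when all indices are of the second kind.

**Step 4: continuity at a zero of $\varphi$.** Put $V=\Gamma(z,S(z))$. Multiplying (4) by $S_i'$ and summing gives, for almost every $x$,
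$$h\cdot S'=\bar V\cdot V'-\bar V\cdot\Gamma_z+j\sigma,\qquad\sigma=-j\sum_i\lambda_i\bar S_iS_i'\ge0 .$$
The inequality holds because $\partial_x|S_i|^2=0$ and $\partial_y|S_i|^2\le0$ wherever $\lambda_i>0$.

Choose $\mathcal V$ holomorphic in $D_r^+$ so that $\Re\mathcal V$ is the bounded harmonic function with boundary values $|V|^2$. Then $\mathcal G=\Re\mathcal V-|V|^2$ is the Green potential of $\frac2\pi|V'|^2$ in $D_r^+$. By Lemma 1(c), almost everywhere on the diameter,
$$\mathcal V'-2\bar V\cdot V'=-j\mathcal G_y,\qquad\mathcal G_y\ge0 .$$

Let $\mathcal B=-j\,\mathcal C(\Re(\bar V\cdot\Gamma_z))$, which has $L^2$ boundary values. Put
$$\Phi=-j\big(h\cdot S'-\tfrac12\mathcal V'+\mathcal B\big).$$
Away from $0$, this function has the real $L^1$ boundary values
$$\Phi=\tfrac12\mathcal G_y+\sigma+\Im(\mathcal B-\bar V\cdot\Gamma_z). \tag{A.2}$$
Near $0$, it satisfies $|\Phi|\le Cy^{-1}\log(1/y)$. By Lemma 1(b), it therefore has at most a simple pole at $0$. By (A.2), it is bounded below by an $L^2$ function on both sides of $0$, which excludes a simple pole. Hence $\Phi$ is bounded near $0$, and (A.2) gives $\mathcal G_y\in L^2$ there.

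Apply Fatou's lemma to the Green potential. For small $z$ and almost every real $t$ with $|t-x|\le y$,
$$\mathcal G_y(t)\ge\kappa\iint_{D_{r/2}^+}\frac{\Im z'}{|z'-t|^2}|V'(z')|^2\,dA(z')\ge\kappa\,y|V'(z)|^2 .$$
Averaging over $t$ and using the Cauchy–Schwarz inequality gives $|V'|\le Cy^{-3/4}$. Since $|S'|\le C(1+|V'|)$, the map $S$ is continuous at $0$. ∎

## Appendix B. Proof of Lemma 6

Write $\lambda=\lambda_U$, $u=u_U$ and $\upsilon=(\lambda,u)$. Take $r<1/2$ so small that $|E|\le1$ and $\|E'\|_{L^2},\|M'\|_{L^2}\le1$. These bounds persist when a subinterval is magnified. Rescale $I$ to $(-1,1)$.

**Step 1: a quadratic form with values in a sector.** Write the matrix $M(0)$ of Lemma 5 as $M_0=R+j\Omega$, with $R$ and $\Omega$ real. Define the holomorphic quadratic form $q(\xi)=\xi^{\mathrm T}R^{-1}\xi$. For real vectors $a,b$ with $a\cdot b=0$,
$$\Re q(a-M_0b)=a^{\mathrm T}R^{-1}a+b^{\mathrm T}(R-\Omega^{\mathrm T}R^{-1}\Omega)b\ge\kappa(|a|^2+|b|^2).$$
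Indeed, $R-\Omega^{\mathrm T}R^{-1}\Omega$ is a Schur complement of the real form of the positive definite matrix $M_0$. For small $r$, the inequality remains true with $M(x)$ in place of $M_0$.

By (4), $\lambda\cdot u=0$. Also $\lambda'\cdot u'=0$ almost everywhere, since the derivative of a $W^{1,2}$ function vanishes almost everywhere on its zero set. Using $E=\lambda-Mu$, one obtains on $(-8,8)$
$$\Re q(E)\asymp|q(E)|\asymp|E|^2\asymp|\upsilon|^2, \tag{B.1}$$
$$\Re q(E')\ge\kappa|\upsilon'|^2-C|M'|^2|\upsilon|^2 . \tag{B.2}$$
This proves the first assertion of the lemma.

**Step 2: factorization.** By (B.1), $|\arg q(E)|\le\vartheta<\pi/2$ almost everywhere on $(-8,8)$, with $\vartheta$ independent of $I$. Put $\Lambda=\exp\mathcal C(\arg q(E))$. Then $|\arg\Lambda|\le\vartheta$ in the upper half-plane, so $|\Lambda|^{\pm1}\asymp\Re\Lambda^{\pm1}$. In particular, $\Lambda^{\pm1}$ have $L^1$ boundary values.

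For an interval $I_1$ with center $x_0$ and radius $\rho$, the Poisson representation of positive harmonic functions gives
$$\int_{I_1}|\Lambda|^{\pm1}\le C\rho|\Lambda(x_0+j\rho)|^{\pm1},\qquad|\Lambda(z)|^{\pm1}\le\frac{C\rho}y|\Lambda(x_0+j\rho)|^{\pm1}\ \text{ in }D^+(I_1). \tag{B.3}$$
Also $|\Lambda(8j)|\asymp1$.

The function $g=q(E)/\Lambda$ has nonnegative boundary values and satisfies $|g|\le C/y$. By Lemma 1(b), it extends to $D_8$, with $|g|\le C$ on $D_7$.

The hypothesis and $\|E'\|_{L^2}\le1$ give $|E|\ge e^{-K}/2$ on a subinterval of $(-2,2)$ of length $e^{-2K}/4$. Together with (B.1) and (B.3), this yields a point $x_1\in[-2,2]$ with $g(x_1)\ge\kappa e^{-4K}$. By Jensen's inequality, the zeros $z_1,\dots,z_n$ of $g$ in $\overline{D_5}$ number $n\le CK$.

Write $g=e^{\phi}\prod_l(z-z_l)$ in $D_5$. The maximum principle on $D_6$ gives $\Re\phi\le C$, while $\Re\phi(x_1)\ge-CK$. By Harnack's inequality,
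$$|\Re\phi|+|\phi'|\le CK\quad\text{on }D_4 .$$
Define $\tilde g$ from $g$ by replacing each $z_l$ in the upper half-plane with $\bar z_l$. Then $|\tilde g|=g$ on the real axis.

Each function $E_i^2/(\Lambda\tilde g)$ lies in $N^+(D_4^+)$. By (B.1), its modulus is at most $C$ on the diameter. On the arc, the logarithm of its modulus is at most $CK\log(8/y)$. Seen from $z\in D_3^+$, harmonic measure on the arc has density at most $C\Im z$. Therefore
$$|E|^2\le Ce^{CKy}|\Lambda\tilde g|\quad\text{in }D_3^+ . \tag{B.4}$$

**Step 3: a relative estimate.** For $x_0\in[-1,1]$ different from all $z_l$, define
$$\frac1{\rho(x_0)}=2\Big(K+\sum_l\frac1{|x_0-z_l|}\Big).$$
On the disc of radius $\rho=\rho(x_0)$ about $x_0$, one has $|\tilde g'/\tilde g|\le C/\rho$. Hence $|\tilde g|\asymp g(x_0)$ there.

Rescale this disc to $D_1$, and divide $E$ and $\upsilon$ by $(g(x_0)|\Lambda(x_0+j\rho)|)^{1/2}$. Then (B.1), (B.3) and (B.4) give
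$$|E|^2\le C/y\ \text{ in }D_1^+,\qquad\int_{-1}^1\big(|\upsilon|^2+|\upsilon|^{-2}\big)\le C . \tag{B.5}$$
In particular, $|q(E')|\le Cy^{-3}$ in $D_{3/4}^+$. By Lemma 1(c), $q(E')$ has $L^1$ boundary values.

Choose a real cutoff $\chi\in C_c^\infty(-3/4,3/4)$ equal to $1$ on $[-1/2,1/2]$. Integrate (B.2) against $\chi^2$ and use Lemma 1(a). Together with $\|f\|_\infty^2\le2\|f\|_{L^2}\|f'\|_{L^2}$ for $f=\chi\upsilon$, this gives
$$\|\chi\upsilon'\|_{L^2}^2\le C+C\|\chi\upsilon\|_\infty^2\le C+C\|\chi\upsilon'\|_{L^2}.$$
Thus $\|\upsilon'\|_{L^2(-1/2,1/2)}\le C$.

By (B.5) and the Cauchy–Schwarz inequality, $\int_{-1/2}^{1/2}|\upsilon'|/|\upsilon|\le C$. By (B.5), $|\upsilon|\asymp1$ at some point of $[-1/2,1/2]$, and hence at every point. The derivative bound then shows that the largest entry of $\upsilon(0)$ stays above a positive constant on an interval $(-\kappa_1,\kappa_1)$, with $\kappa_1\le1/4$ fixed.

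The subharmonic function $\log|E|$ is at most $C$ on $[-1/2,1/2]$ and at most $C+\frac12\log(1/y)$ on the arc of $D_{1/2}^+$. Hence $|E|\le C$ on $D_{1/4}^+$.

Undoing the normalization, $E(x_0)\ne0$, and the interval $I'$ with center $x_0$ and radius $\kappa_1\rho(x_0)/8$ is of the second kind.

**Step 4: counting.** Remove from $[-1,1]$ the $n$ open intervals of radius $e^{-L}$ about the points $\Re z_l$. These are short in the original scale. Cover the remaining compact set by finitely many intervals $I'$ from Step 3, centered in that set, with overlap at most two.

On each $I'$ one has $\rho\asymp\rho(x_0)$, so $\int_{I'}dx/\rho\ge\kappa$. All these intervals lie in $(-2,2)$ and at distance at least $e^{-L}/2$ from every $z_l$. The integral of $1/\rho$ over their union is therefore at most $C(K+nL)\le CKL$. This bounds their number. ∎

## Appendix C. Proof of Lemma 8

**Step 1: a partition of unity.** Put $t=\omega^2=\tan^2(\theta/2)$, and define tame intervals in the variable $t$ as before. Let $\rho(t)$ be the supremum of the radii, at most $t$, of tame intervals centered at $t$. This function is $1$-Lipschitz.

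The map $\theta\mapsto t$ is univalent on the strip $0<\Re\theta<\pi$. Koebe's quarter theorem gives
$$\rho(t)\ge\tfrac14t'(\theta)\min\big(\rho_0(\theta),\theta,\pi-\theta\big).$$
By Lemma 7, the integral of $dt/\rho$ from $t(\eta^6)$ to $t(\pi-\eta^6)$ is at most $CL^{2m-1}$.

Starting from $t_0=t(\eta^6)$, put $\ell_k=\rho(t_k)/100$ and $t_{k+1}=t_k+\ell_k$. Stop at the first $n$ with $t_n\ge t(\pi-\eta^6)$. Then $n\le CL^{2m-1}$ and $0.99\le\ell_{k+1}/\ell_k\le1.01$. Define
$$\sigma_k(t)=\frac1{1+e^{-L(t-t_k)/\ell_k}},\qquad\psi_k=\sigma_k(1-\sigma_{k+1}).$$
Considering the two sides of the midpoint of $[t_k,t_{k+1}]$ shows that
$$0\le\psi_k-(\sigma_k-\sigma_{k+1})=\sigma_{k+1}(1-\sigma_k)\le e^{-L/3}.$$
Hence $\sum_{k<n}\psi_k$ is at most $2$ everywhere and equals $1+O(ne^{-L/3})$ on $[t_1,t_{n-1}]$. The complement of this interval corresponds to a subset of $\mathbb T$ of measure $O(\eta^6)$.

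**Step 2: one polynomial for each term.** Fix $k<n$ and put $\tau=(t-t_k)/\ell_k$. Let $f$ be the function supplied by tameness on $|\tau|<64$. For large $L$, one has $f\ge\eta/4$ at real points. Since $1/\psi_k$ is entire, the function $\Pi=f/\psi_k$ is holomorphic and bounded by $e^{C_1L}$ on this disc.

Choose an even $d\le CL$ with $2^d\ge e^{(C_1+3)L}$. Let $p$ be the Taylor polynomial of $\Pi$ of degree $d$ at $\tau=0$, and put
$$P_k=p+(\tau/16)^d .$$
Cauchy's estimates give $|p-\Pi|\le e^{-3L}$ for $|\tau|\le32$, and $|p|\le2e^{C_1L}(|\tau|/32)^d$ for $|\tau|\ge32$. For real $\tau$, there are three ranges.

- If $|\tau|\le8$, then $|P_k-\Pi|\le2e^{-3L}$ and $\Pi\ge\eta/4$.
- If $8\le|\tau|\le32$, then $\psi_k\le e^{-6L}$, so $P_k\ge\Pi-1\ge e^L$.
- If $|\tau|\ge32$, then $\psi_k\le e^{-6L}$ and $P_k\ge2^d-2e^{C_1L}\ge e^L$.

Thus $P_k$ is positive on $\mathbb R$. In the first range, $|1/f-1/\beta|\le C\eta^2$. It follows that
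$$|1/P_k-\psi_k/\beta|\le e^{-L}+C\eta^2\psi_k\qquad(t\ge0).$$

**Step 3: the circuit.** Realize each $1/P_k$ by Lemma 2, and connect the $n$ ladders in series. Then $\Re Z=\sum_k1/P_k$. By Steps 1 and 2, $|\Re Z-1/\beta|$ is at most $C\eta^2$ on $[t_1,t_{n-1}]$ and at most $C/\eta$ elsewhere. The latter set has measure $O(\eta^6)$ on $\mathbb T$, so $\|\Re Z-1/\beta\|_2\le C\eta^2$. ∎

## References

[1] R. Bott, R.J. Duffin, Impedance synthesis without use of transformers, Journal of Applied Physics 20 (1949) 816.

[2] M.C. Smith, Synthesis of mechanical networks: The inerter, IEEE Trans. Automatic Control 47 (2002) 1648–1662.

[3] T.H. Hughes, Why RLC realizations of certain impedances need many more energy storage elements than expected, IEEE Trans. Automatic Control 62 (2017) 4333–4346.

[4] C. Papageorgiou, M.C. Smith, Positive real synthesis using matrix inequalities for mechanical networks: Application to vehicle suspension, IEEE Trans. Control Systems Technology 14 (2006) 423–435.

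[5] J.Z. Jiang, A.Z. Matamoros-Sanchez, R.M. Goodall, M.C. Smith, Passive suspensions incorporating inerters for railway vehicles, Vehicle System Dynamics 50 (2012) 263–276.

[6] M.Z.Q. Chen, Y. Hu, F.C. Wang, Passive mechanical control with a special class of positive real controllers: Application to passive vehicle suspensions, Journal of Dynamic Systems, Measurement, and Control 137 (2015) 121013.

[7] K. Wang, M.Z.Q. Chen, F. Liu, Series-parallel mechanical circuit synthesis of a positive-real third-order admittance using at most six passive elements for inerter-based control, arXiv:2303.14196, 2023.

[8] J.T. Scruggs, Optimal $\mathcal H_2$ control with passivity-constrained feedback: Convex approach, preprint, 2025.

[9] A. Megretski, On the order of optimal controllers in the mixed $H_2/H_\infty$ control, Proc. 33rd IEEE Conference on Decision and Control, 1994.

[10] L. Baratchart, J. Leblond, F. Seyfert, Constrained extremal problems in $H^2$ and Carleman's formulae, Sbornik: Mathematics 209 (2018).

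[11] M.V. Churilov, Sharp passive broadband limits for multiresonator quantum memories, arXiv:2607.10704, 2026.

[12] L. Lempert, La métrique de Kobayashi et la représentation des domaines sur la boule, Bulletin de la Société Mathématique de France 109 (1981) 427–474.

[13] H. Lewy, On the coincidence set in variational inequalities, Journal of Differential Geometry 6 (1972) 497–501.

[14] J. Sacks, K. Uhlenbeck, The existence of minimal immersions of 2-spheres, Annals of Mathematics 113 (1981) 1–24.

[15] F. Miyata, A new system of two-terminal synthesis, IRE Trans. Circuit Theory 2 (1955) 297–302.

[16] D.J. Newman, Rational approximation to $|x|$, Michigan Mathematical Journal 11 (1964) 11–14.

[17] P.L. Duren, Theory of $H^p$ Spaces, Academic Press, New York, 1970.
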